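\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Rev}{Rev}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RRp}{\mathbb{R}_+}

\begin{document}

\title{A Short Proof of the Lower Bound on the\\ Representation Complexity of Revenue Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dughmi, Han and Nisan showed that, for a unit-demand buyer with $m$ correlated values in $[1,H]$, an auction may need $2^{\Omega(m)}$ bits of description in order to earn more than an $O(1/\log H)$ fraction of the optimal revenue. We give a short, self-contained proof that applies one averaging lemma twice. The proof also extends the range of $H$ from exponential to doubly exponential in $m$.
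\end{abstract}

\section{Introduction}

This note concerns the number of bits needed to write down an auction with good revenue. We first recall the known lower bound and the way it has been proved.

\subsection{Background}

A seller with one item and one buyer can do no better than to post a price \cite{Myerson}. With several items and correlated values, a long menu of lotteries can earn arbitrarily more than item prices \cite{BCKW}, or than any menu of bounded size \cite{HN}. A long menu may still have a short description, however, so these separations leave room for the hope that some clever encoding always captures a good auction.

Dughmi, Han and Nisan \cite{DHN} ruled this out. When values lie in $[1,H]$, one common price for all items earns an $\Omega(1/\log H)$ fraction of the optimal revenue. Their main theorem says that, under any encoding, improving on this by more than a constant factor takes exponentially many bits. They deduce that it takes exponentially many samples as well.

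\subsection{Our Setting}

We keep the setting of \cite{DHN}: one unit-demand buyer, $m$ items, and an arbitrary map from binary strings to auctions, called a \emph{representation language}. The task is to find one distribution on which all auctions with short descriptions do badly and some other auction does well.

The proof in \cite{DHN} starts from an auxiliary distribution, whose optimal revenue is bounded by a reduction to the single-item problem and Myerson's theorem. The hard distribution is a random sample from the auxiliary one. A tail bound and a union bound show that no succinct auction does well on the sample. A second tail bound and a second union bound show that the sampled buyers want sets of items with small intersections, so that a tailored menu can tell them apart.

Sets with small intersections, random values and a union bound were used earlier by Briest, Chawla, Kleinberg and Weinberg against item pricings \cite[Theorem 4.5]{BCKW}. They were used later by Chawla, Teng and Tzamos against arbitrary succinct mechanisms \cite{CTT19,CTT20}. Those results compare with the best ``buy-many'' mechanism, a smaller benchmark that we do not treat.

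\subsection{Our Results}

We prove the following statement. All logarithms are to base $2$.

\begin{theorem}\label{thm:main}
Fix a representation language, and let $H>1$ satisfy $\log H\le 2^{m/400}$. There is a distribution $\D$ on integer vectors in $[1,H]^m$ on which no auction of complexity at most $2^{m/400}$ earns more than a $25/\log H$ fraction of the optimal revenue.
\end{theorem}

The main theorem of \cite{DHN} (Theorem 1.4 there) is the case $H<2^{m/400}$, with an unspecified constant in place of $25$.

The simplification comes from noticing that the two halves of the problem are the same problem. In each we are given matrices with row sums at most $1$, and must choose one position per row so that the chosen entries have a small sum in every matrix. When the matrices are sets of items, the choice is a new set far from all of them. When the matrices are auctions, the choice gives each buyer a scale of values so that all the auctions do badly.

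One averaging argument therefore does both jobs. There is no auxiliary distribution to sample from, no reduction to a single item, and no use of Myerson's theorem or of tail estimates. The only incentive constraint we need for the succinct auctions is that a buyer with valuation $2v$ could buy what $v$ buys. Since payments are measured relative to the buyer's scale, the factor $H^2$ that \cite{DHN} lose in their concentration step never appears. This accounts for the wider range of $H$.

The individual ingredients have earlier sources. Playing a set system against a count of auctions is the plan of \cite{DHN}. Giving each of several separated directions a price proportional to its scale, and a probability inversely proportional to it, is from \cite[Theorem 3.5]{BCKW}; see also \cite{HN}. Lemma~\ref{lem:choose} is the exponential-moment calculation behind Chernoff bounds and Raghavan's vector selection \cite{Raghavan}, and choosing sets greedily goes back to Gilbert \cite{Gilbert}. Lemma~\ref{lem:ray} is a discrete envelope argument. Its one-step inequality and an integral counterpart appear in \cite[Section 3.1]{CTT19}, where they serve to prove an approximation guarantee. Our contribution is the arrangement in which these few pieces suffice.

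We have not tried to optimize constants, and we leave open the best exponent that can replace $1/400$.

\section{Preliminaries}

\subsection{The Model and Menus}

Write $[m]=\{1,\ldots,m\}$. A \emph{valuation} is a vector $v\in[1,H]^m$, and a \emph{lottery} is a vector $x\in\RRp^m$ with $\sum_j x(j)\le1$. An \emph{auction} is a possibly infinite menu $M$ of pairs $(x,p)$, each consisting of a lottery and a price $p\ge0$, that includes $(\vec0,0)$. Each valuation $v$ buys an entry maximizing its utility $v\cdot x-p$, and $\Rev(M,v)$ is the price it pays. The rule for breaking ties will not matter. Every truthful, individually rational mechanism with nonnegative payments has this form: its menu is its set of outcomes together with $(\vec0,0)$.

\subsection{Auction Complexity and Benchmarks}

For a distribution $\D$ on valuations, let $\Rev(M,\D)=\mathbf{E}_{v\sim\D}\Rev(M,v)$ and $\Rev(\D)=\sup_M\Rev(M,\D)$. The \emph{complexity} of an auction is the least length of a string that represents it. Fewer than $2^{C+1}$ auctions have complexity at most $C$.

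\section{Lower Bound for Auction Complexity}

\subsection{Choosing One Entry per Row}

Call a matrix \emph{substochastic} if its entries are nonnegative and each row sums to at most $1$.

\begin{lemma}\label{lem:choose}
Given $K\ge1$ substochastic $n\times q$ matrices, there is $w\in[q]^n$ such that each of them, $A$, satisfies
\[
\sum_{i=1}^n A(i,w_i)\le \log K+\frac{2n}{q}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $A(w)$. Since $2^a\le1+a$ for $a\in[0,1]$, the average of $2^{A(w)}$ over all $w\in[q]^n$ is
\[
\prod_{i=1}^n\Big(\frac1q\sum_{j=1}^q2^{A(i,j)}\Big)\le\Big(1+\frac1q\Big)^n\le e^{n/q}\le 2^{2n/q}.
\]
Hence some $w$ has $\sum_A2^{A(w)}\le K2^{2n/q}$. Bound each term by the sum and take logarithms.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}[Theorem~\ref{thm:main} from the introduction]
Fix a representation language, let $C=2^{m/400}$, and let $\M$ be the set of auctions of complexity at most $C$. If $0<\log H\le C$, then there is a distribution $\D$ on integer vectors in $[1,H]^m$ with $\Rev(M,\D)\le\frac{25}{\log H}\Rev(\D)$ for all $M\in\M$.
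\end{theorem}

\begin{proof}
If $\log H\le25$ or $\M$ is empty, any distribution will do. Otherwise $C>25$, and in particular $m>400$. Put $L=\lfloor\log H\rfloor$, $k=\lfloor m/32\rfloor$ and $N=2^k$. Since $L\le C$ and $N\ge C^{12}/2\ge C(C+1)$, we have $\log|\M|\le C+1\le N/L$. We construct $N$ valuations by choosing first their directions and then their scales.

\medskip\noindent\textbf{Directions.}
Arrange $32k$ of the items in a grid with $4k$ rows and $8$ columns. We choose sets $S_1,\ldots,S_N$, each consisting of one item from every row. Take $S_1$ arbitrarily. For $i\ge2$, Lemma~\ref{lem:choose} applied to the indicator matrices of $S_1,\ldots,S_{i-1}$ gives a set $S_i$ with
\[
|S_i\cap S_j|\le\log N+\frac{2\cdot4k}{8}=2k=\frac{|S_j|}{2}\qquad\text{for all }j<i.
\]
Let $x_i$ be the uniform lottery on $S_i$. Let $u_i$ be the vector that equals $1$ on $S_i$ and $\frac12$ on all other items. Then
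\begin{equation}\label{eq:far}
u_i\cdot x_i=1\qquad\text{and}\qquad u_i\cdot x_j\le\tfrac34\quad\text{for }j\ne i.
\end{equation}

\medskip\noindent\textbf{Scales.}
To each $M\in\M$ associate the $N\times L$ matrix
\[
A_M(i,z)=\frac{\Rev(M,2^zu_i)}{2^{z+1}},
\]
which is substochastic by Lemma~\ref{lem:ray} below. Apply Lemma~\ref{lem:choose} to these matrices to obtain $w\in[L]^N$, and set $t_i=2^{w_i}$. The valuation $v_i=t_iu_i$ has integer entries in $[1,H]$. Let $\D$ give it probability $\lambda/t_i$, where $\lambda$ makes the probabilities sum to $1$. For every $M\in\M$,
\begin{equation}\label{eq:low}
\Rev(M,\D)=2\lambda\sum_{i=1}^NA_M(i,w_i)\le2\lambda\Big(\log|\M|+\frac{2N}{L}\Big)\le\frac{6\lambda N}{L}.
\end{equation}

\medskip\noindent\textbf{A good auction.}
Offer each lottery $x_i$ at price $t_i/4$. By \eqref{eq:far}, valuation $v_i$ gets utility $3t_i/4$ from its own entry. It values any other $x_j$ at no more than $3t_i/4$ and would have to pay a positive price for it. So it buys its own entry,\footnote{In \cite{DHN} nonzero prices are normalized to lie in $[1,H]$. To meet that convention, add $\frac12$ to each of these $N$ prices; no $v_i$ changes its choice.} and
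\begin{equation}\label{eq:high}
\Rev(\D)\ge\sum_{i=1}^N\frac{\lambda}{t_i}\cdot\frac{t_i}{4}=\frac{\lambda N}{4}.
\end{equation}
By \eqref{eq:low}, \eqref{eq:high} and $L\ge25$, every $M\in\M$ satisfies
\[
\frac{\Rev(M,\D)}{\Rev(\D)}\le\frac{24}{L}\le\frac{25}{L+1}\le\frac{25}{\log H}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ray}
For every auction $M$, every $u\in[\frac12,1]^m$ and every positive integer $L\le\log H$,
\[
\sum_{z=1}^L\frac{\Rev(M,2^zu)}{2^{z+1}}\le1.
\]
\end{lemma}

\begin{proof}
For any $v\in\RRp^m$ let $U(v)=\sup_{(x,p)\in M}(v\cdot x-p)$, so that $0\le U(v)\le\max_jv(j)$. If a valuation $v$ buys $(x,p)$, then $U(2v)\ge2v\cdot x-p=2U(v)+p$. Using this for each $v=2^zu$ gives
\[
\sum_{z=1}^L\frac{\Rev(M,2^zu)}{2^{z+1}}
\le\sum_{z=1}^L\Big(\frac{U(2^{z+1}u)}{2^{z+1}}-\frac{U(2^zu)}{2^z}\Big)
\le\frac{U(2^{L+1}u)}{2^{L+1}}\le1.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

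\bibitem{BCKW}
P.~Briest, S.~Chawla, R.~Kleinberg and S.~M.~Weinberg.
Pricing randomized allocations.
In \emph{SODA}, 2010. Numbering as in arXiv:0904.2400.

\bibitem{CTT19}
S.~Chawla, Y.~Teng and C.~Tzamos.
Buy-many mechanisms are not much better than item pricing.
In \emph{EC}, 2019. Numbering as in arXiv:1902.10315.

\bibitem{CTT20}
S.~Chawla, Y.~Teng and C.~Tzamos.
Menu-size complexity and revenue continuity of buy-many mechanisms.
In \emph{EC}, 2020. arXiv:2003.10636.

\bibitem{DHN}
S.~Dughmi, L.~Han and N.~Nisan.
Sampling and representation complexity of revenue maximization.
In \emph{WINE}, 2014. Numbering as in arXiv:1402.4535.

\bibitem{Gilbert}
E.~N.~Gilbert.
A comparison of signalling alphabets.
\emph{Bell System Technical Journal}, 31(3):504--522, 1952.

\bibitem{HN}
S.~Hart and N.~Nisan.
Selling multiple correlated goods: revenue maximization and menu-size complexity.
\emph{Journal of Economic Theory}, 183:991--1029, 2019. arXiv:1304.6116.

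\bibitem{Myerson}
R.~B.~Myerson.
Optimal auction design.
\emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{Raghavan}
P.~Raghavan.
Probabilistic construction of deterministic algorithms: approximating packing integer programs.
\emph{Journal of Computer and System Sciences}, 37(2):130--143, 1988.

\end{thebibliography}

\end{document}
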